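# Noise-Tolerant Losses Obstruct Monotone Evolution

Claude

*Autonomous unpublished manuscript*

## Abstract

In Valiant's model of evolvability, a hypothesis is improved by random mutation and by selection on its empirical performance. The general constructions in this model let performance fall below its initial value. Feldman showed that, over a fixed distribution, the quadratic loss makes such falls unnecessary, and asked whether this extends to other losses. We show that it extends exactly to the losses that do not tolerate label noise. Valiant's original Boolean loss does tolerate noise. Under it, halfspaces with ±1 weights evolve in polynomial time over the uniform distribution on $\{-1,1\}^n$, but evolving them monotonically to a small constant error costs $2^{\tilde\Theta(\sqrt n)}$. The lower bound holds for every representation class and uses no complexity assumption. We also characterize strictly monotone evolvability over a fixed distribution and show that it is more restrictive than monotone evolvability. Finally, we separate monotone from unrestricted evolution when a single algorithm must work for all distributions.

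## 1 Introduction

Valiant [16] proposed to study Darwinian evolution as a restricted form of learning. In each generation the current hypothesis produces polynomially many mutants, without any knowledge of the target function. Each mutant is scored on random examples, and one that scores well survives. The power of this process is well understood. Over a fixed distribution, it can learn exactly the classes that are learnable from statistical queries (SQ) [3, 16].

The proof of this equivalence relies on the survival of slightly harmful mutants. Evolution is called *monotone* if, from any initial hypothesis, performance never falls below its initial value. This lets a population follow a change of target without first giving up some of its fitness. Feldman [6] proved that under the quadratic loss every class that is SQ learnable over a fixed distribution evolves monotonically, and asked whether the result extends to other losses. For Valiant's original Boolean loss, Kanade, Valiant and Vaughan [10] showed that the fall can be made as small as any inverse polynomial. To our knowledge, it has remained open whether the fall can be removed.

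We answer these questions by relating them to label noise. Suppose a population has adapted to a target $f_0$, and the target then changes on a small fraction of the inputs. To a mutation that knows nothing about the new target, the change can look like random corruption of the labels of $f_0$. If the loss tolerates such corruption, then $f_0$ still looks optimal, and every mutation large enough to carry information is harmful.

Our results are as follows.

- Under any noise-tolerant loss, including the Boolean loss, monotone evolution of halfspaces with ±1 weights over the uniform distribution costs $2^{\Omega(\sqrt n)}$. A cost of $2^{O(\sqrt n\log n)}$ suffices (Theorems 1, 2 and 4).
- An SQ learnable class evolves *strictly* monotonically exactly when each concept has a short list of candidate improvements (Theorem 3). Some classes evolve monotonically but not strictly monotonically (Theorem 5).
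- Under any loss that is not noise-tolerant, every SQ learnable class evolves strictly monotonically (Theorem 6).
- Some class evolves in polynomial time over all distributions under the Boolean loss, but not monotonically (Theorem 7).

### 1.1 Related Work

Feldman [3] proved that evolvability with Boolean hypotheses is equivalent to learnability from correlational statistical queries, over any family of distributions. He later showed that the quadratic loss gives the full power of statistical queries [4]. These simulations avoid falls in performance if they may choose the initial hypothesis, but the model requires success from every initial hypothesis. Kanade et al. [10] distinguished strictly monotone, monotone and quasi-monotone evolution, and proved that the last is as powerful as unrestricted evolution. Our results show that all three notions differ.

Monotone algorithms for the Boolean loss are known in special cases. These include conjunctions over the uniform distribution [10, 16], singletons over all distributions [4], and halfspaces through the origin over spherically symmetric distributions [10]. For the quadratic loss, Michael [12] treated decision lists over the uniform distribution, before the general theorem of [6]. Large-margin halfspaces evolve monotonically over all distributions under a family of smooth losses [5].

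The known unconditional lower bounds for arbitrary representations go through query lower bounds [3, 5, 7, 16]. They rule out evolution altogether, so they cannot measure the cost of monotonicity.

Noise tolerance of risk minimization was studied by Manwani and Sastry [11]. Ghosh, Manwani and Sastry [9], and Ghosh, Kumar and Sastry [8] for several classes, showed that uniform label noise preserves risk minimizers when the loss sums to a constant over the labels. Our condition on the loss is a one-sided form of that identity. Chen et al. [2] found a different link with noise: distribution-independent evolvability implies tolerance of Massart noise.

Our positive results use the descent step of [6]. They also use a device from [3, 10], in which a fixed hypothesis is mixed with a small component that carries out a computation. Theorem 7 uses a function of Nisan and Wigderson [13] and a lemma of Razborov [15].

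## 2 Preliminaries and Problem Statement

### 2.1 Evolution under a Loss Function

Let $X$ be a finite set, $D$ a distribution on $X$, and $C$ a class of functions $X\to\{-1,1\}$, called concepts. These depend on a size parameter $n$, and $\log|C|$ is polynomial in $n$. Write $\langle\phi,\psi\rangle=\mathbb E_D[\phi\psi]$ and $\|\phi\|^2=\langle\phi,\phi\rangle$.

A *hypothesis* $r$ assigns to each $x$ a random value $r(x)\in[-1,1]$, drawn afresh at each evaluation. It is *Boolean* if its values are $\pm1$. A *loss* is a continuous map $L:\{-1,1\}\times[-1,1]\to[0,1]$ such that $L(-y,-z)=L(y,z)$, $L(y,-y)=1$, and $L(y,z)=0$ exactly when $z=y$. The performance of $r$ on a target $f$ is

$$\mathrm{Perf}_f(r)=1-2\,\mathbb E\,L(f(x),r(x)).$$

For Boolean $r$ this equals $\mathbb E[f(x)r(x)]$, whatever the loss. Valiant's original model is the case in which all hypotheses are Boolean. The *mixture* $\lambda_1r_1\oplus\lambda_2r_2\oplus\cdots$ evaluates $r_i$ with probability $\lambda_i$. Performance is affine under mixtures.

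An *evolution algorithm* has a set $R$ of representations of hypotheses, which we call states, and a randomized mutator. It also has a tolerance $t\in(0,1]$, a sample size $s$, a pool size $p$ and a number of generations $g$. The mutator and these parameters may depend on the accuracy $\epsilon$. As in [5, 10, 16], the set $R$ may not.

One generation from a state $r$ proceeds as follows.

1. The mutator, which has no access to the target, lists at most $p$ distinct members of $R$ with positive weights.
2. The state $r$ and each mutant receive an empirical performance $v(\cdot)$, computed on $s$ fresh examples. The samples may be shared or separate. A mutant equal to $r$ receives the value $v(r)$.
3. A mutant $r'$ is *beneficial* if $v(r')\ge v(r)+t$, and *neutral* if $|v(r')-v(r)|<t$. A beneficial mutant is selected with probability proportional to its weight. If there is none, a neutral mutant is selected in the same way. If there is neither, the run fails.

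It is convenient to implement step 3 with independent exponential clocks whose rates are the weights. The eligible mutant with the earliest clock is selected.

The *cost* of the algorithm is $N=g(p+1)s$, which bounds the number of evaluations of hypotheses. The algorithm has *polynomial cost* if $N$ and $1/t$ are polynomial in $n$ and $1/\epsilon$. It runs in *polynomial time* if, in addition, the computation in a run is polynomial in $n$, $1/\epsilon$ and the length of the initial state.

We sometimes assume that the sample is large enough to resolve the tolerance:

$$s\ge 32\,t^{-2}\ln\big(40g(p+1)\big).\tag{1}$$

By Hoeffding's inequality, all estimates in a run are then accurate to $t/4$, except with probability $1/20$. We call an algorithm *regular* if its hypotheses are Boolean or it satisfies (1). Thus every algorithm in Valiant's original model is regular.

### 2.2 Monotone Evolution

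An algorithm *evolves* $C$ if, for every $\epsilon\in(0,1)$, $f\in C$ and $r_0\in R$, its run $r_0,r_1,\dots,r_g$ has $\mathrm{Perf}_f(r_g)>1-\epsilon$ with probability at least $1-\epsilon$. Following [6, 10], we distinguish three further requirements, each to hold with probability at least $1-\epsilon$.

- It is *quasi-monotone* if $\mathrm{Perf}_f(r_i)\ge\mathrm{Perf}_f(r_0)-\epsilon$ for all $i$.
- It is *monotone* if $\mathrm{Perf}_f(r_i)\ge\mathrm{Perf}_f(r_0)$ for all $i$.
- It is *strictly monotone* with increment $b>0$ if it is monotone and every step from a state of performance below $1-\epsilon$ gains at least $b$. Here polynomial cost also requires $1/b$ to be polynomial.

A *correlational query* asks for an estimate of $\langle f,\phi\rangle$, where $\phi:X\to[-1,1]$. Let $\tau:(0,1)\to(0,1]$ be nondecreasing. We say that $C$ has *query modulus* $\tau$ if for each $\alpha$ some deterministic learner makes at most $1/\tau(\alpha)$ such queries and outputs a $\pm1$-valued function $c$. The output must satisfy $\langle f,c\rangle\ge1-\alpha/2$ whenever all answers are accurate to $2\tau(\alpha)$.

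The class is *SQ learnable* if $1/\tau(\alpha)$ can be taken polynomial in $n$ and $1/\alpha$. Over a fixed distribution this is the usual notion of polynomial SQ complexity [1, 6]. We ask which SQ learnable classes evolve monotonically, and under which losses.

## 3 Theoretical Results

We call a loss *noise-tolerant* if, for some $K\ge1$,

$$1-L(-y,z)\le K\,L(y,z)\qquad\text{for all }y,z.\tag{2}$$

To explain the name, flip a label $y$ with probability $\eta$. The expected loss of a prediction $z$ becomes $(1-\eta)L(y,z)+\eta L(-y,z)$. Condition (2) says that $z=y$ remains a minimizer whenever $\eta\le1/(K+1)$.

The symmetric losses of [8, 9] have $L(y,z)+L(-y,z)=1$, so they satisfy (2) with $K=1$. The linear loss $|y-z|/2$ is one of them. All losses agree on Boolean hypotheses, so we may take $K=1$ in Valiant's original model.

Theorems 1 and 2 give the lower bound for such losses. Theorems 3–5 describe what remains possible under them.

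Let $f_0\in C$ and let $F$ be a random member of $C$. We call $(f_0,F)$ an *$(\eta,\gamma)$-trap* if $\Pr_x[F(x)\ne f_0(x)]=\eta$ for every value of $F$, and every $\rho:X\to[0,1]$ with $\mathbb E\rho\ge\gamma$ satisfies

$$\Pr_F\Big[\ \mathbb E_x\big[\rho\,\mathbf 1\{F\ne f_0\}\big]>\frac{\mathbb E\rho}{2K+2}\ \Big]\le\gamma.\tag{3}$$

So, on any region of mass at least $\gamma$ that is chosen in advance, $F$ is likely to disagree with $f_0$ at a rate that the loss tolerates.

**Theorem 1.** *Let $L$ satisfy (2), and let $C$ have an $(\eta,\gamma)$-trap. Suppose a regular algorithm evolves $C$ and has cost $N\le\eta/(20K\gamma)$ at some accuracy $\epsilon\le\eta$. Then there are $f\in C$ and $r_0\in R$ such that, with probability at least $9/10-\epsilon$, some generation has*

$$\mathrm{Perf}_f(r_i)<\mathrm{Perf}_f(r_0)-\frac{\eta}{40KN}.$$

*In particular, the algorithm is not monotone.*

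**Proof.** For a hypothesis $r$, let $\rho_r(x)$ be the expectation of $L(f_0(x),r(x))$ over the randomness of $r$, and let $d(r)=\mathbb E\rho_r$. Put $G_f(r)=\mathrm{Perf}_f(r)-\mathrm{Perf}_f(f_0)$. Then

$$G_f(r)=-2\,\mathbb E\big[\rho_r\mathbf 1\{f=f_0\}\big]+2\,\mathbb E\big[(1-L(-f_0,r))\mathbf 1\{f\ne f_0\}\big].$$

By (2) and $L\le 1$,

$$-2d(r)\ \le\ G_f(r)\ \le\ -2d(r)+(2K+2)\,\mathbb E\big[\rho_r\mathbf 1\{f\ne f_0\}\big]\ \le\ 2Kd(r).\tag{4}$$

Let $\delta=\eta/(20KN)$, so that $\delta\ge\gamma$. Call $r$ *near* if $d(r)\le\delta$, and *far* otherwise. For every value $f$ of $F$, a near state has performance at most $1-2\eta+2K\delta\le1-\epsilon$. Hence a successful run must end in a far state. For any fixed far $r$, (3) and (4) give

$$\Pr_F[G_F(r)<-\delta]\ge1-\gamma.\tag{5}$$

The algorithm also evolves the target $f_0$ to accuracy $\delta/2$. So $R$ contains a state $r_0$ with $d(r_0)\le\delta/4$. By (4), $G_f(r_0)\ge-\delta/2$.

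For a value $f$ of $F$, we compare three runs from $r_0$ at accuracy $\epsilon$. They use the same random choices in each generation.

- The *true run* is the run of the algorithm on $f$.
- In the *censored run*, far mutants are listed but cannot be selected.
- The *reference run* is the censored run with one change. If all hypotheses are Boolean, every near hypothesis is replaced by $f_0$ when $v$ is computed. Otherwise, every near mutant is declared neutral.

The law of the lists produced by the reference run does not depend on $f$. This is immediate in the second case. In the first, the values $v$ depend only on which examples have $f\ne f_0$. These are independent events of probability $\eta$.

The censored and reference runs agree except with probability $1/20$. In the Boolean case, each evaluation of a near hypothesis differs from $f_0$ with probability at most $\delta$, and $N\delta\le1/20$. In the other case, (4) shows that the performances of two near states differ by at most $4K\delta$. This is less than $t/2$ by (1). So all near mutants are neutral when the estimates are accurate to $t/4$.

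The reference run lists at most $gp$ far mutants, and they are independent of $F$. By (5), all of them have $G_F<-\delta$, except with probability $gp\gamma\le1/20$. Fix a value $f$ of $F$ for which the conditional failure probability is at most $1/20$.

The true run agrees with the censored run for as long as it selects near mutants. Indeed, if the earliest beneficial mutant is near, it is also the earliest near beneficial mutant. If no mutant is beneficial, the same reasoning applies to the neutral ones.

With probability at least $9/10-\epsilon$, the true run succeeds and neither of the two exceptional events occurs. The first far state that it selects is then listed in the reference run, so it has $G_f<-\delta$. Its performance is more than $\delta/2$ below that of $r_0$.

Finally, $\gamma<1$, so taking $\rho=1$ in (3) gives $\epsilon\le\eta\le1/4$. Thus $9/10-\epsilon>\epsilon$, and the algorithm is not monotone. ∎

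**Remark 1.** The bad initial state is one that the algorithm itself reaches when the target is $f_0$. Its existence is the only place where we use that $R$ is independent of $\epsilon$. It would be enough for $R$ to contain $f_0$. The fall is inverse polynomial in the cost. In general it cannot be larger than that, because of the quasi-monotone simulation in [10].

Let $H_n$ be the class of functions $\mathrm{sign}(w\cdot x-\theta)$ on $\{-1,1\}^n$, where $w\in\{-1,1\}^n$, $\theta\in\mathbb R$ and $\mathrm{sign}(0)=1$. For this class $D$ is uniform.

**Theorem 2.** *The class $H_n$ has query modulus $\alpha/(32n)$ and is evolvable in polynomial time with Boolean hypotheses. However, let $L$ satisfy (2). There is a constant $\epsilon_K>0$ such that, for all large $n$, every regular algorithm that evolves $H_n$ monotonically has cost at least*

$$\frac{\epsilon_K}{20K}\,e^{\sqrt n/8}$$

*at accuracy $\epsilon_K$. One may take $\epsilon_1=0.002$.*

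**Proof.** The learner queries each $\langle f,x_i\rangle$ and lets $\hat w$ be the vector of signs of the answers. It then queries the $n+2$ concepts with weight vector $\hat w$, which include both constants. It outputs the one with the largest answer.

All $n$ influences of $f$ are equal, and $\langle f,x_i\rangle=w_i\,\mathrm{Inf}_i(f)$. If $\mathrm{Var}(f)\ge\alpha/8$, the Poincaré inequality [14] gives $\mathrm{Inf}_i(f)\ge\alpha/(8n)$, and hence $\hat w=w$. Otherwise a constant has correlation above $1-\alpha/8$ with $f$. In both cases the output has correlation at least $1-\alpha/4$. A class that is learnable in polynomial time from correlational queries is evolvable in polynomial time with Boolean hypotheses [3].

For the lower bound we construct a trap. Put $\lambda=2\sqrt{K+1}$, $q=\sqrt n/8\ge2$ and $\gamma=e^{-q}$. Let $f_0$ be the constant $1$. For uniformly random $w$, let $F(x)=-1$ exactly when $w\cdot x>\lambda\sqrt n$.

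The probability $\eta=\Pr_x[F\ne f_0]$ does not depend on $w$, and it converges to the standard Gaussian tail at $\lambda$. Let $\epsilon_K$ be any positive constant smaller than this tail. For $K=1$ the tail exceeds $0.0023$.

We use the standard level-two inequality [14], which we recall with its proof. Let $\nu$ be a probability density with respect to the uniform distribution, with $\nu\le e^q$. For a polynomial $P$ of degree at most two, Hölder's inequality and hypercontractivity give

$$|\mathbb E[\nu P]|\le\|\nu\|_{q/(q-1)}\|P\|_q\le e\,(q-1)\,\|P\|_2.\tag{6}$$

Write $\hat\nu_{ij}=\mathbb E[\nu x_ix_j]$. Taking $P=\sum_{i<j}\hat\nu_{ij}x_ix_j$ yields $\sum_{i<j}\hat\nu_{ij}^2\le e^2q^2$.

Suppose (3) fails for some $\rho$. Let $\nu=\rho/\mathbb E\rho$, and let $\mu$ be the density of the uniform distribution on those $w$ for which the event in (3) occurs. Both densities are at most $e^q$. Draw $w\sim\mu$ and $x\sim\nu$ independently. By Cauchy–Schwarz,

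$$\mathbb E(w\cdot x)^2=n+2\sum_{i<j}\hat\mu_{ij}\hat\nu_{ij}\le n+2e^2q^2<2n.$$

But $w\cdot x>\lambda\sqrt n$ with probability more than $1/(2K+2)$. Hence $\mathbb E(w\cdot x)^2>\lambda^2n/(2K+2)=2n$, a contradiction. So $(f_0,F)$ is an $(\eta,\gamma)$-trap, and Theorem 1 applies. ∎

**Remark 2.** The lower bound also holds for standard Gaussian inputs, with the constant $1$ included in the class. Theorem 1 does not use finiteness of $X$, and (6) holds in Gaussian space. The term $n$ in the last display becomes $\mathbb E_\nu\sum_i x_i^2\le n+eq\sqrt{2n}$, and the total is still below $2n$. Halfspaces through the origin do evolve monotonically in polynomial time over this distribution [10]. Allowing a threshold makes that impossible.

We next give a condition under which a population can always improve on a concept. Let $\sigma:(0,1)\to(0,1]$ be nondecreasing. We say that $C$ has *repair modulus* $\sigma$ if, for each $c\in C$ and each $\epsilon$, there is a list of at most $1/\sigma(\epsilon)$ hypotheses with the following property. For every $f\in C$ with $\langle f,c\rangle\le1-\epsilon/2$, some listed $h$ satisfies

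$$\mathrm{Perf}_f(h)\ge\langle f,c\rangle+\sigma(\epsilon).$$

We call the listed hypotheses *repairs*. The list may not depend on $f$.

**Theorem 3.** *Let $L$ be any loss.*

*(a) If $C$ evolves strictly monotonically with polynomial cost, then it has an inverse-polynomial repair modulus.*

*(b) Suppose $C$ has query modulus $\tau$ and repair modulus $\sigma$, and put $\omega_*=\epsilon\,\sigma(\epsilon/4)/32$. Then an algorithm satisfying (1) evolves $C$ strictly monotonically, with $N$, $1/t$ and $1/b$ polynomial in $1/\omega_*$ and $1/\tau(\omega_*/4)$.*

*Both parts also hold when all hypotheses and repairs are required to be Boolean.*

**Proof.** (a) Fix $c\in C$ and $\epsilon$. Let $p$ and $b$ be the pool size and the increment at accuracy $\epsilon/4$. The algorithm evolves $c$ to every accuracy, so $R$ contains states that converge to $c$ in probability. By continuity of $L$, some $r_0\in R$ has

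$$|\mathrm{Perf}_f(r_0)-\langle f,c\rangle|\le\min(b/2,\epsilon/8)\qquad\text{for all }f.$$

If $\langle f,c\rangle\le1-\epsilon/2$, then $\mathrm{Perf}_f(r_0)<1-\epsilon/4$. So, with probability at least $1/2$, the first list of mutants contains a hypothesis of performance at least $\langle f,c\rangle+b/2$. With positive probability, the union of $\lceil\log_2|C|\rceil+1$ independent lists does so for all such $f$.

(b) The proof has four steps.

*Step 1: the descent step of [6].* Fix $\alpha$ and write $\tau=\tau(\alpha)$. Given $\psi:X\to[-1,1]$, run the learner, answering each query $\phi$ with a number within $\tau$ of $\langle\psi,\phi\rangle$. Let $c_\psi$ be its output. The *successors* of $\psi$ are the at most $2/\tau$ functions obtained by clipping $\psi\pm\tau\phi$ to $[-1,1]$. For every $f\in C$,

$$\langle f,c_\psi\rangle\ge1-\alpha/2\quad\text{or}\quad\|f-\psi'\|^2\le\|f-\psi\|^2-\tau^2\ \text{ for some successor }\psi'.\tag{7}$$

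Indeed, if $|\langle f-\psi,\phi\rangle|\le\tau$ for all queries, the answers are valid for $f$. Otherwise, expanding the square gives the second alternative, since clipping does not increase the distance to $f$. In the first case, a concept $c$ closest to $c_\psi$ has $\langle f,c\rangle\ge1-\alpha$.

*Step 2: making the descent visible to selection.* Put $a=\tau^2/3$. Let $U_\alpha$ be the set of Boolean hypotheses whose mean function has norm exactly $a$. We identify such a hypothesis with its mean function. Each $u\in U_\alpha$ has performance at most $1/2$.

We associate with $u$ at most $3/\tau$ concepts and at most $6/\tau^2$ members of $U_\alpha$. They will have the property that, for every $f\in C$, some associated concept $c$ or some associated $u'$ satisfies

$$\langle f,c\rangle\ge1-\alpha\quad\text{or}\quad\mathrm{Perf}_f(u')\ge\mathrm{Perf}_f(u)+\tau^4/9.\tag{8}$$

For each multiple $\lambda$ of $\tau/2$ in $[0,1]$, let $\psi_\lambda$ be $\lambda u/a$ clipped to $[-1,1]$. Associate with $u$ a concept closest to $c_{\psi_\lambda}$. Also associate $a\psi'/\|\psi'\|$ for each successor $\psi'$ of $\psi_\lambda$ with $\|\psi'\|\ge a$.

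To prove (8), let $\xi=\max(\langle f,u\rangle/a,\,0)$, and let $\lambda$ be the largest of these multiples not exceeding $\xi$. Then

$$\|f-\psi_\lambda\|^2\le1-\xi^2+(\xi-\lambda)^2\le1-\xi^2+\tau^2/4.$$

If the first alternative of (8) fails, then (7) gives a successor with $\|f-\psi'\|^2\le1-\xi^2-3\tau^2/4$. The triangle inequality gives $\|\psi'\|\ge3\tau^2/8\ge a$.

The number $\xi'=\langle f,\psi'\rangle/\|\psi'\|$ is positive, because $\|f-\psi'\|<1$. The squared distance from $f$ to the line through $\psi'$ is $1-\xi'^2$, so $\xi'^2\ge\xi^2+3\tau^2/4$. Therefore $\xi'-\xi\ge3\tau^2/8\ge a$. Thus $u'=a\psi'/\|\psi'\|$ gains at least $a^2=\tau^4/9$ over $u$.

*Step 3: states and mutants.* For $\ell\in(0,1)$ put $\omega(\ell)=\ell\sigma(\ell)/8$. A state of *level* $\ell$ is a tuple $(\ell,c,h,u)$, where $c\in C$, $h$ is a hypothesis and $u\in U_{\omega(\ell)/4}$. It represents

$$(1-\ell)\,c\ \oplus\ (\ell-\omega(\ell))\,h\ \oplus\ \omega(\ell)\,u.$$

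A state of level $0$ is a concept $c$. Let $R$ consist of the states of all levels. It does not depend on $\epsilon$.

Note that $\omega_*=\omega(\epsilon/4)$, and put $\beta=\omega_*\tau(\omega_*/4)^4/9$. We define the mutants of a state $r$ so that one of them gains at least $\beta$ whenever $\mathrm{Perf}_f(r)\le1-\epsilon$.

Suppose first that $\ell\le\epsilon/4$. For each repair $h'$ of $c$ at accuracy $\epsilon$, form a mutant by removing weight $\epsilon/2$ from $c$. Give $\omega(\epsilon)$ of this weight to a fixed member of $U_{\omega(\epsilon)/4}$, and the rest to $h'$. At least $1-\epsilon$ remains on $c$. So the result is a state of level $\epsilon$, once all the other parts are collected into its second component.

Here $\langle f,c\rangle\le\mathrm{Perf}_f(r)+2\ell\le1-\epsilon/2$. Hence one of these mutants gains at least

$$\frac\epsilon2\,\sigma(\epsilon)-2\omega(\epsilon)=2\omega(\epsilon)\ge\beta.$$

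Now suppose that $\ell>\epsilon/4$. The mutants are the concepts associated with $u$, and the states obtained by replacing $u$ with an associated $u'$. We have $\mathrm{Perf}_f(r)\le1-\omega(\ell)/2$. By (8), some mutant gains at least $\omega(\ell)/4$ or at least $\omega(\ell)\tau(\omega(\ell)/4)^4/9$. Both are at least $\beta$.

*Step 4: selection.* Add $r$ itself to its list, and let $p$ bound the length of the lists. Take

$$t=\beta/2,\qquad g=\lceil8/\beta\rceil+1,\qquad s=\big\lceil32t^{-2}\ln\big(40g(p+1)/\epsilon\big)\big\rceil.$$

Give $r$ weight $1$ and each other mutant weight $\epsilon/(2gp)$. Except with probability $\epsilon/20+\epsilon/2$, all estimates are accurate to $t/4$ and no neutral mutant other than the current state is ever selected.

On this event, every change of state gains at least $\beta/4$, and every mutant that gains $\beta$ is beneficial. So performance never falls, and it rises by at least $b=\beta/4$ per generation until it exceeds $1-\epsilon$. This takes at most $g$ generations. ∎

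**Remark 3.** Thus an SQ learnable class evolves strictly monotonically with polynomial cost if and only if it has an inverse-polynomial repair modulus. Part (b) bounds the cost, which is the quantity in our lower bounds. It does not bound the running time of the mutator.

**Theorem 4.** *For each fixed $\epsilon$, the class $H_n$ evolves strictly monotonically, with Boolean hypotheses, at cost $2^{O(\sqrt n\log n)}$.*

**Proof.** Let $c=\mathrm{sign}(w'\cdot x-\theta')$, $A=\sqrt{2n\ln(8/\epsilon)}$ and $k=\lceil A+3\sqrt n\,\rceil$. We list two kinds of repairs. The first are all concepts whose weight vector differs from $w'$ in fewer than $k$ places. The second are obtained by overwriting $c$ with a constant on a subcube of codimension $k$. For $n\ge2$ there are at most $(2n)^{3k}$ repairs.

Let $f=\mathrm{sign}(w\cdot x-\theta)$ satisfy $\langle f,c\rangle\le1-\epsilon/2$. If $w$ and $w'$ differ in fewer than $k$ places, then $f$ is listed and gains at least $\epsilon/2$.

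Otherwise, one of the two kinds of disagreement has probability at least $\epsilon/8$. Suppose it is $\{f=1,\ c=-1\}$; the other case is symmetric. Hoeffding's inequality gives $\theta\le A$ and $\theta'\ge-A$. Fix $x_i=w_i=-w'_i$ on $k$ coordinates. On this subcube, again by Hoeffding's inequality, $f=1$ and $c=-1$ with probability at least $1-2e^{-9/2}>0.97$. Overwriting $c$ with $1$ there gains at least $2^{-k}$.

So $\sigma(\epsilon)=\frac\epsilon2(2n)^{-3k}$ is a repair modulus. Apply Theorem 3(b) with the query modulus of Theorem 2. ∎

**Remark 4.** The exponent in Theorem 2 is therefore tight up to a logarithmic factor. Repairs are not necessary for monotone evolution in general, however. The next theorem shows that an algorithm can also learn from mutations that are either exactly neutral or clearly harmful.

**Theorem 5.** *With Boolean hypotheses and a uniform distribution, some class evolves monotonically in polynomial time but does not evolve strictly monotonically with polynomial cost.*

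**Proof.** Let $X=[n]\times\{-1,1\}^n$. For $S\subseteq[n]$, let $f_S(i,x)=\prod_{j\in S}x_j$ if $i\in S$, and $f_S(i,x)=1$ otherwise. These functions form the class. Let $h_A(i,x)$ be $-1$ if $i\in A$, and $1$ otherwise. For every $A$ and every $T\ne S$,

$$\langle f_S,h_A\rangle=1-\frac{|S|}n-\frac{2|A\setminus S|}n,\qquad\langle f_S,f_T\rangle=1-\frac{|S|}n-\frac{|T\setminus S|}n.$$

The states are the $h_A$ and the $f_T$, with $h_\emptyset$ and $f_\emptyset$ treated as distinct states. Put $g=n+3$ and $\xi=\epsilon/(6g)$.

- The mutants of $f_T$ are $h_\emptyset$, with weight $1$, and $f_T$ itself, with weight $\xi$.
- The mutants of $h_A$ are the $h_{A\cup\{i\}}$ for $i\notin A$, each with weight $1$, and $h_A$, $h_\emptyset$ and $f_A$, each with weight $\xi$.

Take $t=1/(2n)$, and take $s$ so that all estimates are accurate to $t/4$ except with probability $\epsilon/2$. All performances are multiples of $1/n$. So ties are neutral, gains are beneficial, and harmful mutants are rejected.

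Except with a further probability $3\xi g=\epsilon/2$, a neutral mutant of weight $\xi$ is never preferred to a neutral mutant of weight $1$. Unless it starts at $f_S$, the run then reaches some $h_A$ with $A\subseteq S$ within two steps. It adds the remaining elements of $S$ one at a time. At $h_S$, either $S=\emptyset$ and the performance is $1$, or $f_S$ is the only beneficial mutant. The algorithm is therefore monotone and reaches performance $1$.

Now let $h$ be the mean function of any Boolean repair of $f_\emptyset=1$. Let $\hat h_i(S)$ be the Fourier coefficients of $h(i,\cdot)$. Then

$$\langle f_S,h\rangle-\langle f_S,1\rangle\le\frac1n\sum_i|\hat h_i(S)|.$$

By Cauchy–Schwarz and Parseval's identity, the squares of the right side sum to at most $1$ over all $S$. So $h$ gains $\sigma$ for at most $\sigma^{-2}$ targets. At least $2^{n-1}$ targets have $\langle f_S,1\rangle\le1/2$. Hence every repair modulus satisfies $\sigma^{-3}\ge2^{n-1}$, and Theorem 3(a) completes the proof. ∎

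**Remark 5.** Theorems 2 and 5, together with [10], determine the relations between these notions in Valiant's original model:

$$\text{strictly monotone}\ \subsetneq\ \text{monotone}\ \subsetneq\ \text{quasi-monotone}\ =\ \text{evolvable}.$$

### 3.1 Other Loss Functions

For $\eta\in(0,1/2)$, let

$$\Delta(\eta)=\max_z\ \big[\eta\,(1-L(-1,z))-(1-\eta)\,L(1,z)\big].\tag{9}$$

This is the loss that can be saved, at noise rate $\eta$, by moving the prediction away from the clean label. It is nondecreasing in $\eta$. It is positive for all $\eta$ exactly when $L$ is not noise-tolerant.

**Theorem 6.** *The following are equivalent for a loss $L$.*

*(i) $L$ is not noise-tolerant.*

*(ii) Every class that is SQ learnable over a fixed distribution is evolved monotonically over that distribution by a regular algorithm whose cost is polynomial in $n$ for each fixed $\epsilon$.*

*When (i) holds, the evolution can be made strictly monotone, with cost polynomial in $n$, $1/\epsilon$ and $1/\Delta(\epsilon/16)$.*

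**Proof.** Theorem 2 shows that (ii) implies (i). Suppose (i) holds, and let $z$ attain the maximum in (9) at $\eta=\epsilon/4$. Let $c$ be any $\pm1$-valued function with $\langle f,c\rangle\le1-\epsilon/2$. Then $\eta'=\Pr[c\ne f]\ge\epsilon/4$. The hypothesis $x\mapsto z\,c(x)$ improves on $c$ by

$$2\big[\eta'(1-L(-1,z))-(1-\eta')L(1,z)\big]\ge2\Delta(\epsilon/4).$$

So every class has repair modulus $2\Delta(\epsilon/4)$, with a single repair. Theorem 3(b) gives the result. ∎

**Remark 6.** The power loss $(|y-z|/2)^a$ satisfies (2) with $K=1$ when $0<a\le1$. When $a>1$, the choice $z=1-2(\eta/2)^{1/(a-1)}$ gives $\Delta(\eta)\ge(\eta/2)^{a/(a-1)}$. So the cost is polynomial in $n$ and $1/\epsilon$ for every exponent above one. At exponent one it can be $2^{\Omega(\sqrt n)}$.

## 4 Evolution over All Distributions

The class $H_n$ separates monotone from unrestricted evolution over one distribution. We now give a separation when a single algorithm must succeed over every distribution.

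Following [13], define $\{0,1\}$-valued functions $E_j$ on $\{0,1\}^{3^j}$. Let

$$E_1(z)=z_1+z_2+z_3-z_1z_2-z_1z_3-z_2z_3,$$

and let $E_j$ apply $E_1$ to three copies of $E_{j-1}$ on disjoint variables. By induction, $E_j$ is $0$ at the zero vector and $1$ at every vector of weight one. It is also a sum of at most $6^{2^j-1}$ monomials with coefficients $\pm1$.

Put $k=3^j$ and take $n=6^{2^j}$ as the size parameter. Let $X=\{0,1\}^k\cup\{x_0\}$, where $x_0$ is an extra point. We identify subsets of $[k]$ with their indicator vectors. The class $W_n$ consists of the constant $1$ and the functions

$$f_S(x)=2E_j(x\cap S)-1,\qquad f_S(x_0)=1,\qquad S\subseteq[k].$$

**Theorem 7.** *With Boolean hypotheses, $W_n$ is evolvable in polynomial time over all distributions. Every algorithm with Boolean hypotheses that satisfies (1) and evolves $W_n$ monotonically over all distributions has cost $2^{\Omega((\log n)^{\log_23})}$ at some constant accuracy.*

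**Proof.** *Evolvability.* By [3], it suffices to learn $W_n$ in polynomial time from correlational queries, without knowing $D$.

Let $\varphi(x)\in\{0,1\}^m$, with $m\le n$, list the monomials of $E_j$ (set to zero at $x_0$) and the indicators of $x=x_0$ and $x\ne x_0$. For $f\in W_n$, both $\mathbf 1\{f=1\}$ and $\mathbf 1\{f=-1\}$ are combinations of these features with coefficients in $\{-1,0,1\}$. Write $\mathbf 1\{f=-1\}=a^*\cdot\varphi$.

The learner maintains $a\in[-1,1]^m$, initially zero. Its hypothesis $h$ is $-1$ where $a\cdot\varphi\ge1/2$, and $1$ elsewhere. For this $h$ and any vector $a'$, put $\Lambda_{a'}=a'\cdot\varphi-(1+h)/2$. Checking the four values of $(f,h)$ shows that

$$f\Lambda_{a^*}\le0\ \text{ everywhere},\qquad f\Lambda_a\ge1/2\ \text{ where }h\ne f.$$

For $y=\pm1$, let $M_y=\mathbb E[f\Lambda_a\mathbf 1\{h=y\}\varphi\varphi^\top]$. Up to a polynomial scaling, its entries are correlational queries.

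If $\Pr[h\ne f]\ge\epsilon$, then $\Pr[h=y,\ f=-y]\ge\epsilon/2$ for some $y$. The coefficient vector $u$ of $\mathbf 1\{f=-y\}$ then has $u^\top M_yu\ge\epsilon/4$ and $|u|^2\le m$. So $M_y$ has an eigenvalue of at least $\epsilon/(4m)$.

The learner estimates both matrices to within $\epsilon/(16m)$ in operator norm. If all estimated eigenvalues are below $3\epsilon/(16m)$, it outputs $h$, which then has error below $\epsilon$. Otherwise it finds $y$ and a unit vector $u$ with $u^\top M_yu\ge\epsilon/(8m)$. The vector $V=\mathbb E[f\,\mathbf 1\{h=y\}(u\cdot\varphi)^2\varphi]$ satisfies

$$(a-a^*)\cdot V\ge\epsilon/(8m),\qquad|V|\le m^{3/2}.$$

Further correlational queries give an estimate $\hat V$ within $\epsilon/(32m^{3/2})$ of $V$. Then $(a-a^*)\cdot\hat V\ge\epsilon/(16m)$ and $|\hat V|\le2m^{3/2}$. Replace $a$ by $a-\epsilon\hat V/(64m^4)$, clipped to $[-1,1]^m$. This reduces $|a-a^*|^2$ by at least $\epsilon^2/(1024m^5)$. The learner therefore stops after polynomially many rounds.

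*Lower bound.* Let $l$ be the largest integer with $4l-1\le k$. For $i=0,1$, let $\mu_i$ be uniform on the pairs $(S,x)$ of $l$-subsets of $[4l-1]$ with $|S\cap x|=i$. Razborov's lemma [15] gives a constant $\alpha\in(0,1]$ such that, for large $k$ and all families of sets $\mathcal A,\mathcal B$,

$$\mu_1(\mathcal A\times\mathcal B)\ge\alpha\,\mu_0(\mathcal A\times\mathcal B)-2^{-\alpha k}.\tag{10}$$

Put $\eta=\alpha/6$ and $\epsilon=\eta/2$. Let $N$ be the cost at accuracy $\epsilon$, and set

$$\lambda=\frac1{20N},\qquad\delta=\eta\lambda,\qquad\zeta=\frac{\lambda\delta}3.$$

Let $D_S=\eta\,\mu_0(\cdot\mid S)+(1-\eta)\,\mu_1(\cdot\mid S)$. The target $f_S$ is $-1$ on the first component and $1$ on the second. Let $D_0$ be the point mass at $x_0$.

For a hypothesis $r$, let $\rho_r(x)=\Pr[r(x)=-1]$, and let $\bar\rho_i$ be its mean under $\mu_i(\cdot\mid S)$. Under $D_S$, the gain of $r$ over the constant $1$ is $G_S(r)=2\eta\bar\rho_0-2(1-\eta)\bar\rho_1$. Hence

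$$G_S(r)+\mathbb E_{D_S}\rho_r=3\eta\bar\rho_0-(1-\eta)\bar\rho_1\le\tfrac12(\alpha\bar\rho_0-\bar\rho_1).$$

Call $r$ *typical for $S$* if the left side is at most $\zeta$. Apply (10) with $\mathcal A$ the family of sets for which $r$ is not typical, and average over the level sets $\mathcal B$ of $\rho_r$. This shows that a fixed $r$ is typical for a uniformly random $S$, except with probability $2^{-\alpha k}/\zeta$.

Suppose that $N2^{-\alpha k}/\zeta\le1/20$. We derive a contradiction. This will give $N^3=\Omega(2^{\alpha k})$, which is the claimed bound because $k=(\log_6n)^{\log_23}$.

The algorithm evolves the constant $1$ to every accuracy over the uniform distribution. So some $r_0\in R$ has $\rho_{r_0}\le\zeta$ everywhere. Draw $S$ at random and consider three runs from $r_0$ on the target $f_S$, with the same mutator coins and clocks. Their distributions are

$$D_0,\qquad(1-\lambda)D_0+\lambda D_S,\qquad\tfrac12D_0+\tfrac12D_S.$$

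The first run is independent of $S$. So all its mutants are typical for $S$, except with probability $1/20$. The second can be coupled to agree with the first, except with probability $N\lambda=1/20$. Each of the last two runs is successful, is monotone and has all estimates accurate to $t/4$, except with probability $2\epsilon+1/20$. These failure probabilities sum to less than one. Consider an outcome in which none of the failures occurs.

Call $r$ *near* if $d(r):=\rho_r(x_0)+\mathbb E_{D_S}\rho_r\le\delta$. The state $r_0$ is near. In either of the last two runs, a typical $r$ gains at most $\zeta-\lambda d(r)$ over the constant $1$, while $r_0$ gains at least $-2\zeta$. By monotonicity, every typical mutant selected in these runs is near. The performances of near states differ by at most $4\delta<t/2$, so every near mutant of a near state is neutral.

We claim by induction that the last two runs pass through the same near states. From a common near state they list the same mutants. These are typical, because the second run agrees with the first. Each run therefore selects a near mutant. That mutant is neutral, so it must be the near mutant with the earliest clock. This proves the claim.

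Thus the third run ends in a near state, whose performance is at most $1-\eta+2\delta\le1-\epsilon$. This contradicts its success. ∎

**Remark 7.** Unlike Theorem 2, this lower bound uses condition (1) even for Boolean hypotheses. The condition ensures that selection treats an almost unchanged hypothesis as neutral under both of the distributions being compared.

## 5 Conclusion

We have shown, without complexity assumptions, that forbidding falls in performance reduces the power of Valiant's model. The loss of power appears already for halfspaces over the uniform distribution. Over a fixed distribution, and for each fixed accuracy, monotone evolution matches statistical query learning exactly when the loss is not noise-tolerant.

Two questions remain. Our general positive results bound the number of fitness evaluations, and it would be useful to have a form of Theorem 3 that also bounds the running time of the mutator. Also, Theorem 5 shows that repairs do not characterize monotone evolution under the Boolean loss. A characterization would have to account for the information carried by exact ties.

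## References

[1] N. H. Bshouty and V. Feldman. On using extended statistical queries to avoid membership queries. *Journal of Machine Learning Research* 2, 2002.

[2] S. Chen, F. Koehler, A. Moitra and M. Yau. Classification under misspecification: halfspaces, generalized linear models, and connections to evolvability. *NeurIPS*, 2020.

[3] V. Feldman. Evolvability from learning algorithms. *STOC*, 2008.

[4] V. Feldman. Robustness of evolvability. *COLT*, 2009.

[5] V. Feldman. Distribution-independent evolvability of linear threshold functions. *COLT*, 2011.

[6] V. Feldman. A complete characterization of statistical query learning with applications to evolvability. *Journal of Computer and System Sciences* 78(5), 2012. Preliminary version in *FOCS*, 2009.

[7] M.-H. Foroughmand-Araabi and S. Goliaei. Non-evolvability of monotone DNF under the uniform distribution. arXiv:2611.39749, 2026.

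[8] A. Ghosh, H. Kumar and P. S. Sastry. Robust loss functions under label noise for deep neural networks. *AAAI*, 2017.

[9] A. Ghosh, N. Manwani and P. S. Sastry. Making risk minimization tolerant to label noise. *Neurocomputing* 160, 2015.

[10] V. Kanade, L. G. Valiant and J. Wortman Vaughan. Evolution with drifting targets. *COLT*, 2010.

[11] N. Manwani and P. S. Sastry. Noise tolerance under risk minimization. *IEEE Transactions on Cybernetics* 43(3), 2013.

[12] L. Michael. Evolvability via the Fourier transform. *Theoretical Computer Science* 462, 2012.

[13] N. Nisan and A. Wigderson. On rank vs. communication complexity. *Combinatorica* 15(4), 1995.

[14] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[15] A. A. Razborov. On the distributional complexity of disjointness. *Theoretical Computer Science* 106(2), 1992.

[16] L. G. Valiant. Evolvability. *Journal of the ACM* 56(1), 2009.
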